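# Chromatic Nearest Neighbor Searching in Euclidean Space: Faster Query Sensitive Bounds with Linear Storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ colored points in $R^d$, a chromatic $k$ nearest neighbor query asks for the most frequent color among the $k$ points closest to a query point. For constant $k$, Mount, Netanyahu, Silverman and Wu answered such queries with $O(n)$ space in $O(\log^2 n+\Delta^d\log\Delta)$ time. Here $\Delta=1+1/\max(\epsilon,\delta)$, where $\epsilon\ge0$ is the permitted error and $\delta$ is the chromatic density of the query. We show that for the Euclidean metric, in fixed dimension and with a fixed number of colors, $O(n)$ space suffices for query time $O(k(\log n+\Delta^{3d/14+\gamma}))$, for any fixed $\gamma>0$. Neither $k$ nor $\epsilon$ has to be known in advance. The price is that preprocessing takes expected polynomial time rather than $O(n\log n)$. The same structure reports approximate nearest neighbors. For that problem, the earlier exponent of $1/\epsilon$ with linear space was about $d/2$, even with $\epsilon$ fixed in advance.

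**Key words:** Chromatic nearest neighbors, approximate nearest neighbors, query sensitive analysis, Macbeath regions, function inversion.

## 1 Introduction.

Let $P$ be a set of $n$ points in $R^d$, each carrying one of $c$ colors. A *chromatic $k$ nearest neighbor query* specifies a point $q$ and an integer $k$. It asks for a *mode*, or most frequent color, of the $k$ points of $P$ nearest to $q$. This is the computation performed by a nearest neighbor classifier. In this paper distances are Euclidean, $d\ge2$ and $c$ are constants, and ties may be broken arbitrarily.

The uncolored problem has mostly been studied with a relative error $\epsilon$ allowed in the distances. With $O(n)$ space, and with $k$ and $\epsilon$ supplied at query time, Har-Peled and Kumar [11] approximate the distance to the $k$th nearest neighbor in $O(\log n+1/\epsilon^{d-1})$ time. For $k=1$ and $\epsilon$ fixed during preprocessing, the approximate Voronoi diagrams of Arya, Malamatos and Mount [5] give $O(\log n+1/\epsilon^{(d-1)/2})$ time with linear space. Arya, da Fonseca and Mount [4] obtain $O(\log n+1/(s\epsilon^{d/2}))$ time with $O(ns)$ space over a range of $s$, which again has exponent about $d/2$ at the low-space end.

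For colored points and $k=1$, Flores-Velazco and Mount [9] replace $n$ by the number of points near the class boundaries. Van der Horst, Löffler and Staals [13] allow unbounded $k$ and $c$, with exact query times polynomial in $n$.

Our starting point is the work of Mount, Netanyahu, Silverman and Wu [16], who measured the cost of a query by how clearly one color prevails near $q$. Let $r_i$ be the distance from $q$ to its $i$th nearest neighbor. Let $\mu_1(r)\ge\mu_2(r)\ge\cdots$ be the color counts in the closed ball of radius $r$ about $q$. Their *excess*
$$Exs(r)=k-\mu_2(r)-\sum_{i>1}\mu_i(r)$$
never increases with $r$. Let $r_\chi$ be the supremum of the radii $r\ge r_k$ with $Exs(r)\ge0$, or $r_k$ if there are none. The *chromatic density* of the query is $\delta=(r_\chi-r_k)/r_k$, taken to be infinite if $r_k=0$. For constant $k$ they achieved linear space and query time $O(\log^2n+\Delta^d\log\Delta)$, with $\Delta=1+1/\delta$. We prove the following.

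**Theorem 1.1** *Fix $d\ge2$, $c$ and $\gamma>0$. For any $n$ points in Euclidean $R^d$ with $c$ colors, a data structure of size $O(n)$ can be built in expected time $n^{O(1)}$ that, given any $q$ and any $1\le k\le n$, answers the chromatic $k$ nearest neighbor query exactly in time $O(k(\log n+\Delta^{3d/14+\gamma}))$, where $\Delta=1+1/\delta$.*

Here is an outline of the method. A quadtree reduces the query to local problems with an additive error $\eta$, which is halved until the answer can be certified. Each local problem is lifted to a convex cone, and its data are grouped by Macbeath regions. The possible queries fall into about $\eta^{-d/2}$ classes.

A query that is close to few groups is cheap. A query that is close to many groups is likely to be close to a point from a small sample. We regroup the data relative to each sample point and search again. If the second search also meets many groups, the query belongs to one of few classes, and we store the answers for those classes. This counting statement (Lemma 5.2) is the main step, and it follows from an $L^2$ inequality for convex cones. There is no room to store the regroupings explicitly, so we recover their contents by function inversion.

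The method also handles approximate queries. A sequence of $k$ *approximate nearest neighbors* consists of distinct points $p_1,\dots,p_k\in P$ with $|q-p_i|\le(1+\epsilon)r_i$ for every $i$. As in [16], an approximate chromatic query may return a mode of any such sequence. The main theorem of [16] extends the bound quoted above to $\Delta=1+1/\max(\epsilon,\delta)$. Our counterpart contains Theorem 1.1 as the case $\epsilon=0$.

**Theorem 1.2** *Under the assumptions of Theorem 1.1, and with the same space and preprocessing bounds, an approximate chromatic query with any $q$, any $1\le k\le n$ and any $\epsilon\ge0$ can be answered in time*
$$O\big(k(\log n+\Delta^{3d/14+\gamma})\big),\qquad \Delta=1+1/\max(\epsilon,\delta).$$
*For $\epsilon>0$, a sequence of $k$ approximate nearest neighbors can be reported within the same bound, with $\Delta=1+1/\epsilon$. If these bounds are required only for $\Delta\le\Delta_0$, the expected preprocessing time is $O(n\log n+n\Delta_0^{O(1)})$.*

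The space and query bounds hold in the worst case, and the answers are always correct. We use the real RAM with the floor, logarithm and bit operations customary for compressed quadtrees [10]. In two respects [16] remains stronger: it covers every Minkowski metric, and its preprocessing time is always $O(n\log n)$.

The exponent $3d/14$ is below $(d-1)/2$ for every $d\ge2$. In very low dimensions exact methods also compete. For $k=1$ and fixed $\epsilon$, placing the candidate lists of [5] in Matoušek's structure [14] reduces $(d-1)/2$ by a factor of about $1-1/\lceil d/2\rceil$. Our exponent is smaller than this one too when $d\ge5$.

Several of our tools are borrowed. Hierarchies of Macbeath regions come from [4] (see also [1]), and so does the practice of building tables only for cells with many candidates. Volume arguments that pair a Macbeath region with a polar cap appear in [3]. Function inversion is due to Hellman [12] and Fiat and Naor [8]. Aronov et al. [2] applied it to geometric searching, and McCauley [15] used it to replace the point lists of high-dimensional nearest neighbor structures.

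Section 2 describes the data structure, and Section 3 the search. Section 4 adds a stopping rule for approximate queries. Section 5 bounds the space and the running time.

## 2 Preprocessing.

Assume $\gamma\le1$, and put $\alpha=3d/14$ and $\xi=\gamma/8$. A *precision* is a number $\eta=2^{-j}$ with $j\ge j_0$, where $j_0$ is a sufficiently large constant. For a given precision let
$$N=\eta^{-d/2},\qquad T=\lceil N^{3/7}\rceil=\lceil\eta^{-\alpha}\rceil,\qquad g=\lceil\eta^{-\xi}\rceil\le T .$$
We prepare every precision for which $T<n$. The building block is an index that is smaller than its point set, which is what lets all precisions share $O(n)$ space.

**Lemma 2.1 (Local Index)** *Let $a_1,\dots,a_m\in[0,1]^d$, where $T<m\le\eta^{-d}$. An index of $O(m\eta^{\xi/2})$ words can be built in expected time $\eta^{-O(1)}$ with the following property. Given $u\in[-2,3]^d$, it finds an $i$ that minimizes $|u-a_i|^2$ up to an additive $O(\eta)$, using $O(\eta^{-\alpha-7\xi})$ operations and accesses. An access retrieves $a_i$ given $i$.*

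The index is constructed in Sections 2.2–2.4, searched in Section 3.1, and analyzed in Sections 5.1 and 5.2.

### 2.1 Pieces.

We use two standard structures, each of size $O(n)$ and built in $O(n\log n)$ time. The first reports $k$ approximate nearest neighbors with $\epsilon=1$ in $O(k\log n)$ time [6].

The second is a compressed quadtree for each color [10, Chapter 2], built after scaling $P$ into $[0,1)^d$. The *side* of a node is that of the smallest dyadic cube containing its points, and leaves have side zero. The points of a node are consecutive in an array. Given a dyadic cube $Q$, we can find in $O(\log n)$ time the node whose points are exactly those in $Q$, if there are any. We call it the *top node* of $Q$.

Fix a color, a dyadic cube $Q$ and a precision $\eta=2^{-j}$. The *pieces* of $Q$ are the maximal nodes inside $Q$ of side at most $\eta\cdot side(Q)$. Number them $1,\dots,m$ from left to right, so that $m\le\eta^{-d}$. Represent each piece by its first point. Pieces lie at most $j$ edges below the top node, so we can step from one to the next in $O(j)$ time. A *range* is one of the intervals obtained by recursively halving $1,\dots,m$.

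If $m\le T$ we store nothing, since a query can list and scan the pieces. Otherwise we store:

- a pointer to every $\lceil\eta^{-\xi/2}\rceil$th piece, so that an access costs $O(j\eta^{-\xi/2})$;
- a local index for each range of more than $T$ pieces, with $Q$ rescaled to the unit cube.

This record is attached to the top node of $Q$, in a list sorted by $j$. The top node has side greater than $\eta\cdot side(Q)$, so it carries at most $j$ records of precision $2^{-j}$. A record can therefore be found in $O(j^2)$ time.

### 2.2 Cones and Macbeath Trees.

Fix the points of Lemma 2.1. Let $D=d+2$, write $x_0$ for the first coordinate of $x\in R^D$, and let $e=(1,0,\dots,0)$. Let $X$ consist of the lifted points
$$(1,\ a_i,\ |a_i|^2-11d-2)$$
together with the $2^{d+1}$ *corners* $(1,\pm1,\dots,\pm1)$. In the construction of the index we write $m$ for $|X|$, which changes $m$ by at most a constant factor.

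Let $C$ be the cone generated by $X$, and let $C^*=\{v:\langle x,v\rangle\ge0\text{ for all }x\in C\}$. In either cone, write $x\preceq x'$ if $x'-x$ belongs to the cone. For $a\ge1$, write $x\sim_a x'$ if $x\preceq ax'$ and $x'\preceq ax$.

The section $x_0=1$ of $C$ lies between two balls of constant radius about $e$. By polarity, so does that of $C^*$. Hence every $x$ in either cone satisfies $|x|=O(x_0)$ and $x\preceq O(x_0)e$. The *depth* $dep(x)$ is the largest $t$ with $te\preceq x$. For $v\in C^*$ it equals $\min_{p\in X}\langle p,v\rangle$.

For $u\in[-2,3]^d$ and $h>0$, let $y(u,h)=(1,-2u/h,1/h)$. If $p$ is the lift of $a_i$, then
$$h\langle p,y(u,h)\rangle=h+|u-a_i|^2-|u|^2-11d-2. \tag{1}$$
Here $|u-a_i|^2-|u|^2\in[-5d,5d]$. If $p$ is a corner, the left side is at least $h-6d-1$, and so it exceeds every value of (1) by at least 1.

Let $h_0(u)$ be the least $h$ with $y(u,h)\in C^*$. Then $1\le h_0(u)\le H$, where $H=16d+2$. Let $Y\subset C^*$ consist of the vectors $y(u,h)$ for which $h\in[h_0(u),H]$, and $h$ and all coordinates of $u$ are multiples of $\eta$. Thus $|Y|=O(\eta^{-d-1})$. The basic task of the index is to find, for $y\in Y$, a *rough minimizer*, meaning a point $p\in X$ with
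$$\langle p,y\rangle\le4(dep(y)+\eta).$$

Let $x$ be interior to one of the two cones. Define
$$K(x)=\{v\text{ in the other cone}:\langle x,v\rangle\le1\},$$
$$M(x)=\{z:-x\preceq z\preceq x\}=\{z:|\langle z,v\rangle|\le1\text{ for all }v\in K(x)\}.$$
The set $x+M(x)$ is the Macbeath region of $x$.

Choose vertices $v_1,\dots,v_D$ of the polytope $K(x)$ whose determinant has the largest absolute value $V$. Let $\Pi=\{z:|\langle z,v_i\rangle|\le1\text{ for all }i\}$. By Cramer's rule, every point of $K(x)$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Hence $\Pi/D\subseteq M(x)\subseteq\Pi$. Moreover $\operatorname{vol}\Pi=2^D/V$ and $\operatorname{vol}K(x)\ge V/D!$.

The *cell* $E(x)=x+\Pi/(2D)$ therefore has a description of constant size and satisfies
$$x+\tfrac1{2D}M(x)\subseteq E(x),\qquad z\sim_2x\ \text{ for all }z\in E(x),\qquad \operatorname{vol}E(x)\cdot\operatorname{vol}K(x)=\Omega(1). \tag{2}$$

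Let $L$ be an integer constant, to be fixed in Section 5.2, and let $\rho=\eta^{-1/L}$. We write $A\lesssim A'$ for $A=O(\rho^bA')$, where $b$ depends only on $d$. Constant factors may depend on $L$. In particular, any fixed power of $\log(1/\eta)$ is $\lesssim1$.

Let $Z$ be $X$ or a subset of $Y$, and let $f\succeq e$ in the corresponding cone. The *Macbeath tree* $\mathcal T(Z,f)$ has levels $0,\dots,L$, and level $i$ has *scale* $\rho^{-i}$. The root holds $Z$. The points of a node are divided among children of scale $\sigma$ by repeating the following step. The first unassigned point $p$ becomes the *representative* of a new child, whose *center* is $x=p+\sigma f$. This child receives every unassigned $p'$ with $p'+\sigma f\in E(x)$.

A node stores its representative, its cell and its ordered list of children, but not its points. Any $p\in Z$ can be traced down the tree by always moving to the first child whose cell contains $p+\sigma f$.

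**Lemma 2.2 (Packing)** *Each node has $O(\rho^{2D})$ children. Each point of $R^D$ lies in $O(1)$ cells of any one level.*

**Proof:** Let $\kappa=1/(5D)$. Let $x$ and $x'$ be the centers of two siblings, with $x'$ created later. If $x+\kappa M(x)$ met $x'+\kappa M(x')$, we would have $(1-\kappa)x'\preceq(1+\kappa)x$ and $(1-\kappa)x\preceq(1+\kappa)x'$. Then
$$x'\in x+\tfrac{2\kappa}{1-\kappa}M(x)\subseteq E(x),$$
contrary to the construction. So these two sets are disjoint.

If $x\sim_a z$, then $x+\kappa M(x)$ lies in $2aM(z)$ and has volume at least $(\kappa/a)^D\operatorname{vol}M(z)$. Thus only $O(a^{2D})$ siblings can have centers $\sim_a z$. The center of a child is $\sim_{O(\rho)}$ the center of its parent, or $f$ if the parent is the root. This proves the first claim.

Next we show by induction on the level that, for each constant $a$ and each $p\in Z$, only $O(1)$ centers of scale $\sigma$ are $\sim_a p+\sigma f$. On level 1 all nodes are siblings. On a later level, suppose that a center $p'+\sigma f$ is $\sim_a p+\sigma f$. Adding $(\rho-1)\sigma f$ to both sides preserves this relation. By (2), the parent's center is then $\sim_{2a}p+\rho\sigma f$. There are $O(1)$ such parents, and each has $O(1)$ such children.

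Finally, two cells that intersect have centers related by $\sim_4$. This gives the second claim. $\square$

### 2.3 Implicit Buckets.

To *truncate* $\mathcal T(X,f)$ at size $B$, we stop subdividing a nonroot node as soon as it has at most $B$ points. Such a node is a *bucket*. At most $1+Lm/B$ nodes are subdivided, so the truncated tree has $\lesssim1+m/B$ nodes.

We recover the contents of a bucket by Hellman's method [12], with the pairwise independent tables of Fiat and Naor [8]. Related bounds for listing all preimages appear in [2, 7, 15]. We include a proof of the form we need.

**Lemma 2.3** *Let $F:\{1,\dots,m\}\to\{1,\dots,J\}$ take each value at most $B$ times. There is a structure of $O(J\log m)$ words, built in expected polynomial time, that lists all preimages of any given value using $O(B^3\log^2m)$ operations and evaluations of $F$.*

**Proof:** If $m<64B^3$, scan the domain. Otherwise pad the domain to prime size, giving new values to the new elements $B$ at a time. Since $J\ge m/B$, this at most doubles $m$ and $J$. Identify the domain with $\mathbb Z_m$, and let $s=\lfloor m/(16B^3)\rfloor$.

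A *table* consists of a uniformly random map $\Gamma:\{1,\dots,J\}\to\mathbb Z_m$ and $s$ independent uniform starting elements. Each start $x_1$ generates a chain $x_1,\dots,x_B$ by $x_{i+1}=\Gamma(F(x_i))$. A chain is *clean* if its $B$ values $F(x_i)$ are distinct and occur on no other chain of the table. For each clean chain we store $x_1$ under the key $F(x_B)$.

To search for a value, apply $F\circ\Gamma$ to it at most $B-1$ times, stopping as soon as the current value is a key. Then regenerate that one chain and check its elements. This finds any preimage that lies on a clean chain, using $O(B\log m)$ operations and evaluations.

Fix an element $x$, a chain and a position. The number of sequences with distinct values that have $x$ in this position lies between $(m-B^2)^{B-1}\ge m^{B-1}/2$ and $m^{B-1}$. The chain equals each of them with probability $m^{-B}$.

Condition on one such sequence. At most $B^2$ elements share a value with it. Until another chain meets one of these, each of its elements is either fresh and uniform or a repetition of one of its own. So it meets them with probability at most $B^3/m$, and the fixed chain is clean with conditional probability at least $15/16$.

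These events are disjoint for different chains and positions. The probability $\zeta$ that $x$ lies on a clean chain therefore satisfies
$$\frac1{128B^2}\le\frac{sB}{4m}\le\zeta\le\frac{sB}m\le\frac1{16B^2}.$$

A *batch* consists of $B^2$ tables with independent starts and with maps $\Gamma'+i\Gamma''$, for $1\le i\le B^2$, where $\Gamma'$ and $\Gamma''$ are independent uniform maps. A batch occupies $O(J+sB^2)=O(J)$ words. Its tables are pairwise independent, so it covers $x$ with probability at least $B^2\zeta-(B^2\zeta)^2/2\ge1/256$. Hence $O(\log m)$ independent batches cover every element with probability at least $1/2$. We test for this and repeat if necessary. $\square$

For a truncated tree, let $F(i)$ be the number of the bucket containing the $i$th point of $X$. A point that ends in a leaf with more than $B$ points receives instead a dummy value determined by $\lceil i/B\rceil$. Evaluating $F$ takes one access and one descent. The tree and its inversion structure thus occupy $\lesssim1+m/B$ words, and a bucket can be listed at cost $\lesssim B^3$.

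### 2.4 The Local Index.

A *probe* of a truncated tree by $y\in Y$, with limit $U\ge1$, proceeds level by level. It visits the children of the root and the children of every active node. A visited node with scale $\sigma$ and representative $p$ is *active* if $\langle p,y\rangle\le4\sigma$. The probe *fails* at the first level that has more than $U$ active nodes, and otherwise it *succeeds*. It lists no buckets, so it costs $\lesssim U$.

The index has three parts.

**Main tree.** This is $\mathcal T(X,e)$, truncated at size $g$. Call $y\in Y$ *heavy* if its probe of this tree with limit $T$ fails, say at scale $\lambda$. The *anchors of $y$* are the pairs $(p,\lambda)$ in which $p$ represents an active node of that level. A heavy vector has more than $T$ anchors, and there are at most $Lm$ anchors in all.

**Anchored trees.** The tree of an anchor $(p,\lambda)$ is $\mathcal T(X,\,e+p/(4\lambda))$. Suppose first that $m\le gN/T$, and set
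$$B=\lceil gm/T\rceil,\qquad U=\lceil gN/(Tm)\rceil .$$
Truncate all anchored trees at size $B$. An anchor of $y$ is *good for $y$* if the probe of its tree by $y$ with limit $U$ succeeds. A heavy vector is *hard* if fewer than $T/2$ of its anchors are good for it.

We choose a set $W$ of anchors that contains a good anchor for each heavy vector that is not hard. At every step some anchor serves a fraction $T/(2Lm)$ of the vectors still unserved. The greedy choice therefore gives $|W|=O((m/T)\log|Y|)\lesssim m/T$. We store only the anchors of $W$ and their trees.

If instead $m>gN/T$, we take $W=\emptyset$ and call every heavy vector hard.

**Answer tree.** This is the untruncated tree $\mathcal T(Y_{hard},e)$ in the cone $C^*$, where $Y_{hard}$ is the set of hard vectors. A leaf with representative $y'$ stores a point $p\in X$ that minimizes $\langle p,y'\rangle$.

Since $D$ is fixed and $|X|,|Y|\le\eta^{-O(1)}$, all of this can be computed by enumeration in expected time $\eta^{-O(1)}$.

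## 3 Search Algorithm.

### 3.1 Searching a Local Index.

The *candidates* of a successful probe are the representatives of the visited nodes and the points of the active buckets. The best candidate is the one minimizing $\langle p,y\rangle$. Given $y\in Y$, we proceed as follows.

(i) Probe the main tree with limit $T$. On success, list the candidates and return the best.

(ii) For each $(p,\lambda)\in W$ with $\langle p,y\rangle\le4\lambda$, probe its tree with limit $U$. At the first success, list the candidates and return the best.

(iii) Trace $y$ down the answer tree, and return the point stored at its leaf.

**Lemma 3.1** *This procedure returns a rough minimizer for $y$.*

**Proof:** Every tree $\mathcal T(X,f)$ probed in (i) or (ii) has $\langle f,y\rangle\le2$. If $p'$ belongs to a node with scale $\sigma$ and representative $p$, then $p+\sigma f\preceq2(p'+\sigma f)$ by (2). Hence
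$$\langle p,y\rangle\le2\langle p',y\rangle+2\sigma. \tag{3}$$

Let $p^*$ be an exact minimizer. In a successful probe, consider the deepest visited node containing $p^*$.

- If it is inactive, then $2\sigma<\langle p,y\rangle/2$, and (3) gives $\langle p,y\rangle\le4\langle p^*,y\rangle$.
- If it is an active bucket, then $p^*$ is a candidate.
- Otherwise its scale is $\eta$, and (3) suffices.

By the choice of $W$, step (iii) is reached only if $y$ is hard. Its leaf has a representative $y'$ with $y+\eta e\sim_2y'+\eta e$. The stored point $p$ then satisfies
$$\langle p,y\rangle+\eta\le2(\langle p,y'\rangle+\eta)\le2(\langle p^*,y'\rangle+\eta)\le4(\langle p^*,y\rangle+\eta).\qquad\square$$

**Lemma 3.2** *The query of Lemma 2.1 can be answered by finding $O(\log(1/\eta))$ rough minimizers.*

**Proof:** Round the coordinates of $u$ to multiples of $\eta$. This changes the squared distances by $O(\eta)$. Write $h_0=h_0(u)$, and start with $h=H$. Find a rough minimizer $p$ for $y=y(u,h)$, and let $s=h\langle p,y\rangle$. Since $h\cdot dep(y)=h-h_0$, we have
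$$h-h_0\le s\le4(h-h_0)+4H\eta .$$

If $s\le16H\eta$, stop. Then $h\langle p,y\rangle$ is within $16H\eta<1$ of its minimum over $X$. So $p$ is not a corner, and by (1) it is the required answer.

Otherwise $h-h_0\ge3s/16$. Decrease $h$ by a multiple of $\eta$ in $[s/8,3s/16]$ and repeat. The new vector is again in $Y$, and $h-h_0$ has fallen to at most $7/8$ of its previous value. The process stops at the latest when $h-h_0\le3H\eta$. $\square$

### 3.2 Finding the Mode.

Given $q$ and $k$, first compute $k$ approximate nearest neighbors with $\epsilon=1$. Their largest distance lies in $[r_k,2r_k]$. If it is zero, we are done. Otherwise round it up to a power of two and take this as the unit of length, so that $1/4<r_k\le1$. For each color, find the top nodes of the at most $5^d$ dyadic unit cubes that meet the ball of radius 2 about $q$. Relative to each of these cubes, $q$ lies in $[-2,3]^d$.

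For a precision $\eta=2^{-j}$ and a set of colors, a *stream* delivers on request the points of those colors in these cubes, in nearly sorted order. It keeps a heap of ranges, initially the full range of each color in each cube. Each range is keyed by the squared distance to the piece chosen by its local index. Ranges of at most $T$ pieces are scanned instead.

When the stream needs a new piece, it extracts the range of least key. It replaces this range by the $O(j)$ ranges that partition its other pieces, and then delivers the points of the chosen piece one at a time.

Pieces have diameter $O(\eta)$, and all distances involved are $O(1)$. So there is a fixed multiple $\theta$ of $\eta$ such that
$$|q-p|^2\le|q-p'|^2+\theta\qquad\text{whenever $p$ precedes $p'$ in a stream.} \tag{4}$$
We take $j_0$ large enough that $\theta\le1$.

The algorithm performs the following round for $j=j_0,j_0+1,\dots$. If it reaches a precision that was not prepared, it answers the query exactly by selection in $O(n)$ time.

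(a) (Distance estimate) Let $S$ be the first $k$ points of the stream of all colors, and let $t=\max_{p\in S}|q-p|^2$.

(b) (Termination condition 1) For each color $\chi$, run the stream of the other colors until it is exhausted or delivers a point at squared distance greater than $t+\theta$. Abandon $\chi$ if neither happens within $k+1$ requests. Otherwise let $n_i$ be the number of delivered points of color $i$ at squared distance at most $t$. Return $\chi$ if
$$k-\sum_{i\ne\chi}n_i\ \ge\ \max_{i\ne\chi}n_i .$$

Just before each point of $S$ is delivered, one of the $k$ nearest neighbors is still undelivered. Therefore (4) gives
$$r_k^2\le t\le r_k^2+\theta\le2. \tag{5}$$

**Lemma 3.3** *A color returned in step (b) is a mode of the $k$ nearest neighbors of $q$.*

**Proof:** By (5), the ball of radius $\sqrt t$ about $q$ contains the $k$ nearest neighbors and is covered by the cubes. By (4), every point in this ball whose color is not $\chi$ has been delivered. Among the $k$ nearest neighbors, a color $i\ne\chi$ thus occurs at most $n_i$ times, while $\chi$ occurs at least $k-\sum_{i\ne\chi}n_i$ times. $\square$

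## 4 Approximate Nearest Neighbors.

For approximate queries we end each round with one more step.

(c) (Termination condition 2) If $\theta\le\min(\epsilon,1)/32$, return a mode of $S$.

To report the neighbors themselves, omit step (b) and return $S$ in step (c).

**Lemma 4.1** *When termination condition 2 holds, the points of $S$ in order of distance form a sequence of $k$ approximate nearest neighbors.*

**Proof:** Let $\epsilon'=\min(\epsilon,1)$. Since $t>1/16$, we have $\theta\le\epsilon't/2$. Every $p'\in P\setminus S$ satisfies
$$|q-p'|^2\ge t-\theta\ge(1-\epsilon'/2)\,t\ge t/(1+\epsilon).$$
The first inequality follows from (4) if $p'$ lies in one of the cubes, and from (5) otherwise.

Fix $i\le k$. If $S$ contains the $i$ nearest neighbors, its $i$th point is at distance $r_i$. If not, some $p'\notin S$ has $|q-p'|\le r_i$, and then all of $S$ lies within distance $\sqrt t\le(1+\epsilon)r_i$. $\square$

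## 5 Query Sensitive Analysis.

We first bound the size of the answer tree. We then complete the proof of Lemma 2.1, and finally sum over the precisions.

### 5.1 Counting Hard Queries.

Let $\phi\ge0$ be a square integrable function on one of the two cones, and let $\beta>0$. Define a function on the other cone by
$$G_\beta\phi(v)=\int_{\langle z,v\rangle\le\beta}\phi(z)\,dz .$$
All norms below are $L^2$ norms. Part (i) of the next lemma is a version of Hardy's inequality for cones.

**Lemma 5.1**

*(i) $\|G_\beta\phi\|^2=O(\beta^D)\,\|\phi\|^2$.*

*(ii) If $\phi$ vanishes wherever $z_0>a$, then the integral of $(G_\beta\phi)^2$ over $\{v:dep(v)\le t\}$ is $O(\beta^D\cdot at/\beta)\,\|\phi\|^2$.*

**Proof:** (i) Let $\omega\ge0$ be smooth, equal to 1 on $[0,1]$, and zero outside $(-1,2)$. Put
$$\psi(s)=\sum_{l=0}^D(-1)^l\binom Dl\omega(s+2l).$$
Then $\psi=\omega$ on $[0,\infty)$. Writing $\psi(s)=\int\hat\psi(\nu)\exp(i\nu s)\,d\nu$, we have $\hat\psi(\nu)=(1-\exp(2i\nu))^D\hat\omega(\nu)$. This is $O(|\nu|^D)$ near zero and decays rapidly at infinity, so $\int|\hat\psi(\nu)|\,|\nu|^{-D/2}d\nu$ is finite.

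Let $\phi'\ge0$ be a function on the other cone. By monotone convergence we may assume that $\phi$ and $\phi'$ are bounded and have bounded support. Because $\langle z,v\rangle\ge0$ on the two cones,
$$\int\phi'\,G_\beta\phi\le\iint\phi(z)\phi'(v)\,\psi(\langle z,v\rangle/\beta)\,dz\,dv .$$
By Plancherel's theorem and the Cauchy–Schwarz inequality, for each $\nu\ne0$,
$$\Big|\iint\phi(z)\phi'(v)\exp(i\nu\langle z,v\rangle/\beta)\,dz\,dv\Big|\le(2\pi\beta/|\nu|)^{D/2}\,\|\phi\|\,\|\phi'\|.$$
Integrating against $|\hat\psi|$ gives $\int\phi'\,G_\beta\phi=O(\beta^{D/2})\|\phi\|\|\phi'\|$, which proves (i).

(ii) Translate the set $\{v:dep(v)\le t\}$ by $lte$, for $l=0,\dots,\lfloor\beta/(at)\rfloor$. This gives at least $\beta/(at)$ subsets of the cone, which overlap only in measure zero. Each translation increases $\langle z,v\rangle$ by at most $\beta$ for $z$ in the support of $\phi$. Hence $G_\beta\phi(v)\le G_{2\beta}\phi(v+lte)$. Square, integrate, sum over $l$, and apply (i) to $G_{2\beta}$. $\square$

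Call $y\in Y$ *$(T',U')$-crowded* if there are scales $\lambda,\sigma\in\{\rho^{-1},\dots,\rho^{-L}\}$ for which the following two conditions hold in the untruncated trees.

- The tree $\mathcal T(X,e)$ has $T'$ nodes of scale $\lambda$ whose representatives $p$ satisfy $\langle p,y\rangle\le4\lambda$.
- For each of these $T'$ representatives $p$, the tree $\mathcal T(X,e+p/(4\lambda))$ has $U'$ nodes of scale $\sigma$ whose representatives $p'$ satisfy $\langle p',y\rangle\le10\sigma$.

The next lemma shows that the savings from the two conditions multiply.

**Lemma 5.2** *If every vector of $Y'\subseteq Y$ is $(T',U')$-crowded, then $\mathcal T(Y',e)$ has $O(N\log(1/\eta)/(T'U'))$ nodes of level $L$.*

**Proof:** These nodes are the leaves. A leaf with representative $y$ has center $\bar y=y+\eta e$, and $\eta\le dep(\bar y)\le2$. Classify the leaves by the scales $\lambda,\sigma$ of $y$, and by the power of two $s$ with $s\le dep(\bar y)<2s$. There are $O(\log(1/\eta))$ classes. Fix one with $\Lambda$ leaves, and let $\tau=\min(\lambda,\sigma)$. It suffices to show that $\Lambda T'U'=O(N)$.

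The definition supplies $\Lambda T'U'$ triples $(y,p,p')$. For each triple, let $f=e+p/(4\lambda)$ and rescale the two centers to
$$x=\tfrac\eta\lambda(p+\lambda e),\qquad x'=\tfrac\eta\sigma(p'+\sigma f).$$
Let $E$ and $E'$ be their cells, rescaled by the same factors. We have
$$x\preceq4x',\qquad x_0\le2\eta/\lambda,\qquad x'_0\le3\eta/\tau\le3,\qquad\langle x',\bar y\rangle\le10\eta+2\eta+3\eta=15\eta. \tag{6}$$
Associate with the triple the product set
$$\eta K(x)\times E\times\eta K(x')\times E'\times E(\bar y)\times\eta K(\bar y).$$
Write its elements as $(v,z,v',z',v'',z'')$. The vectors $v,v',v''$ lie in $C^*$, and $z,z',z''$ lie in $C$. We estimate the volume of the union of these product sets in two ways.

*Lower bound.* By (2), each product set has volume $\Omega(\eta^{3D})$. By Lemma 2.2, $v''$ determines $y$ up to $O(1)$ choices, and $z$ determines $p$ up to $O(1)$ choices. Given $p$, the vector $z'$ determines $p'$ up to $O(1)$ choices. The union therefore has volume $\Omega(\Lambda T'U'\eta^{3D})$.

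*Upper bound.* By (2) and (6), any two consecutive entries of the tuple have inner product at most $\beta=60\eta$. Indeed, $\langle z,v\rangle$, $\langle z',v'\rangle$ and $\langle z'',v''\rangle$ are at most $2\eta$. Also $\langle z,v'\rangle\le8\langle x',v'\rangle\le8\eta$ and $\langle z',v''\rangle\le4\langle x',\bar y\rangle\le60\eta$.

Each entry is also confined to a region that does not depend on the triple.

| Entry | Region | Reason |
|---|---|---|
| $v$ | $v_0\le1$ and $dep(v)\le\lambda$ | $\langle x,v\rangle\le\eta$ |
| $z$ | $z_0\le4\eta/\lambda$ | $z\preceq2x$ |
| $v'$ | $dep(v')\le4\tau$ | $\langle p',v'\rangle\le\sigma$ and $\langle p,v'\rangle\le4\lambda$ |
| $z'$ | $z'_0\le6\eta/\tau$ | $z'\preceq2x'$ |
| $v''$ | $dep(v'')\le4s$ | $v''\preceq2\bar y$ |
| $z''$ | $z''_0\le\eta/s$ and $dep(z'')\le\eta$ | $se\preceq\bar y$ and $dep(z'')\le\langle z'',y\rangle$ |

In either cone, the points with first coordinate at most $a\le1$ and depth at most $t$ have volume $O(a^{D-1}t)=O(at)$. This is because each line parallel to $e$ meets this set in length at most $t$. So the first region has volume $O(\lambda)$, and the last has volume $O(\eta^2/s)$.

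Let $\phi_0$ be the indicator function of the first region. For $i=1,\dots,5$, let $\phi_i$ be $G_\beta\phi_{i-1}$ restricted to the next region. By Fubini's theorem, the union has volume at most $\int\phi_5$. Applying parts (i) and (ii) of Lemma 5.1 alternately gives
$$\|\phi_1\|^2=O(\eta^D\lambda),\qquad\|\phi_2\|^2=O(\eta^{2D}\tau),\qquad\|\phi_3\|^2=O(\eta^{3D}\tau),$$
$$\|\phi_4\|^2=O(\eta^{4D}s),\qquad\|\phi_5\|^2=O(\eta^{5D}s).$$
The Cauchy–Schwarz inequality on the last region now gives $\int\phi_5=O(\eta^{5D/2+1})$.

Comparing the two bounds, we obtain $\Lambda T'U'=O(\eta^{1-D/2})=O(N)$. $\square$

**Lemma 5.3** *The answer tree has $\lesssim m/g$ nodes.*

**Proof:** Suppose that $m\le gN/T$. A hard vector has more than $T/2$ anchors whose probes fail. At least $T/(2L)$ of them fail at the same scale, so the vector is $(\lceil T/(2L)\rceil,U)$-crowded. By Lemma 5.2 there are $\lesssim N/(TU)\le m/g$ leaves.

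Suppose that $m>gN/T$. For each anchor $(p,\lambda)$ of a hard vector $y$, take the node of scale $\lambda$ that contains $p$ in the untruncated anchored tree. By (3), its representative $p'$ has $\langle p',y\rangle\le10\lambda$. Thus $y$ is $(T,1)$-crowded, and there are $\lesssim N/T<m/g$ leaves.

The tree has constant height and $m\ge g$, so the lemma follows. $\square$

### 5.2 Cost of a Local Index.

**Proof of Lemma 2.1:** Correctness follows from Lemmas 3.1 and 3.2, and the construction time was noted in Section 2.4.

Recall that $g\le T<m$. The main tree occupies $\lesssim m/g$ words, and so does the answer tree. The anchored trees, if present, occupy
$$\lesssim\frac mT\Big(1+\frac mB\Big)\le\frac mT+\frac mg\le\frac{2m}g$$
words.

Step (i) of the search costs $\lesssim Tg^3$, and step (iii) costs $\lesssim1$. Step (ii) does work only when $m\le gN/T$, and then $B\le2gm/T$ and $U\le2gN/(Tm)$. Its probes cost $\lesssim|W|\,U\lesssim BU$. It lists buckets in at most one tree, at cost $\lesssim UB^3$. Since $N^3\le T^7$,
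$$UB^3\le\frac{16g^4Nm^2}{T^4}\le\frac{16g^6N^3}{T^6}\le16g^6T .$$

Including the repetitions of Lemma 3.2, the space is $O(\rho^bm/g)$ and the query cost is $O(\rho^bg^6T)$, where $b$ depends only on $d$. Choose $L\ge2b/\xi$, so that $\rho^b\le\eta^{-\xi/2}$. The two bounds become $O(m\eta^{\xi/2})$ and $O(\eta^{-\alpha-7\xi})$. $\square$

### 5.3 Total Space and Time.

**Lemma 5.4** *The data structure has size $O(n)$.*

**Proof:** Fix $\eta=2^{-j}$. If a node is one of at least two pieces of $Q$, then its parent lies inside $Q$ and has side greater than $\eta\cdot side(Q)$. For a given node, at most $j$ dyadic cubes $Q$ have this property. So the cubes that have records of precision $\eta$ contain $O(jn)$ pieces in total.

Each piece belongs to $O(j)$ ranges. By Lemma 2.1, a record for $m>T$ pieces takes $O(jm\eta^{\xi/2})$ words, including its pointers. The total space is therefore
$$O\Big(n+n\sum_jj^22^{-j\xi/2}\Big)=O(n).\qquad\square$$

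**Lemma 5.5** *Termination condition 1 holds in any round with $\theta\le\delta/16$.*

**Proof:** Since $r_k>1/4$, we have $r_\chi^2-r_k^2\ge2\delta r_k^2>2\theta$. By (5), the radius $r=\sqrt{t+\theta}$ lies in $[r_k,r_\chi)$, and hence $Exs(r)\ge0$.

Let $\chi$ be a most frequent color within distance $r$. At most $\sum_{i>1}\mu_i(r)\le k$ points of other colors lie within this distance, so $\chi$ is not abandoned. Furthermore,
$$k-\sum_{i\ne\chi}n_i\ \ge\ k-\sum_{i>1}\mu_i(r)\ \ge\ \mu_2(r)\ \ge\ \max_{i\ne\chi}n_i .\qquad\square$$

**Proof of Theorem 1.2:** Lemmas 3.3 and 4.1 give correctness, and Lemma 5.4 gives the space bound.

The initialization takes $O(k\log n)$ time. A round runs $c+1$ streams for at most $k+1$ requests each. It therefore makes $O(kj)$ local queries and heap operations. A heap operation costs $O(j)$, and an access costs $O(j\eta^{-\xi/2})$. The round takes time
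$$O(kj^2\eta^{-\alpha-7\xi-\xi/2})=O(k\eta^{-\alpha-\gamma}).$$
The same bound covers the exact computation made when $T\ge n$.

By Lemma 5.5 and termination condition 2, the last precision reached has $1/\eta=O(\Delta)$. When neighbors are to be reported, condition 2 alone gives $1/\eta=O(1+1/\epsilon)$. The bounds for the rounds grow geometrically, so their sum is $O(k\Delta^{\alpha+\gamma})$.

Preparing one precision takes expected time $n\eta^{-O(1)}$, and every prepared precision has $1/\eta<n^{1/\alpha}$. Preprocessing is thus polynomial. If only $\Delta\le\Delta_0$ matters, we prepare only the precisions with $1/\eta=O(\Delta_0)$, which gives the last claim. $\square$

## 6 Conclusions.

For Euclidean distances, fixed dimension and a fixed number of colors, we have lowered the exponent of $\Delta$ in linear-space chromatic nearest neighbor searching from $d$ to $3d/14+\gamma$. For constant $k$, the term $\log^2n$ has become $\log n$. The result is asymptotic: the constants depend on $d$ and $\gamma$, and we have not implemented the structure.

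We do not know whether $3d/14$ is optimal. Its value comes from the cost $B^3$ of listing a bucket, so a polynomially faster listing method in the same space would lower it. It also remains open to obtain these query times with $O(n\log n)$ preprocessing, or for the other Minkowski metrics.
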